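\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\sP}{\mathbb{P}}
\newcommand{\sR}{\mathbb{R}}
\newcommand{\gD}{\mathcal{D}}
\newcommand{\gF}{\mathcal{F}}
\newcommand{\gS}{\mathcal{S}}
\newcommand{\gT}{\mathcal{T}}
\newcommand{\gX}{\mathcal{X}}
\newcommand{\Rad}{\mathcal{R}_{\mathcal{S}}(\mathcal{F})}
\newcommand{\Dpos}{\mathcal{D}_{\mathrm{pos}}}
\newcommand{\Lcon}{L_{\mathrm{con}}}
\newcommand{\Lhat}{\widehat{L}_{\mathrm{con}}}
\newcommand{\Lsup}{L_{\mathrm{sup}}}
\newcommand{\Disc}{\mathrm{Disc}}
\newcommand{\Gen}{\mathrm{Gen}}
\newcommand{\rT}{\rho_{\mathcal{T}}}

\title{A Single Induction for Contrastive Learning:\\
A Short Proof of the Internal Discrepancy Bound}
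\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Guarantees for contrastive learning relate an objective computed on unlabeled
tuples to the risk of a downstream classifier. Wang et al.\ (2026) recently gave
such a guarantee in which assumptions on the data are replaced by one quantity,
the internal discrepancy. Their proof rests on the classical Rademacher bound and
the vector-contraction inequality, and hence on separate arguments for
symmetrization, concentration, and contraction. We prove the same theorem by a
single induction over the training tuples. Each step trades one centered loss
directly for one block of random signs on the representations, passing through a
quantity that varies by no more than the loss does. The proof needs no ghost
sample, no Rademacher complexity of the loss class, and no union bound. Its only
tools are the inequalities of Jensen, H\"older, and Markov, and Hoeffding's
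lemma. It keeps the original hypotheses and the empirical complexity term, gives
smaller constants, and also covers supervised contrastive learning.
\end{abstract}

\section{Introduction}
Contrastive methods train a representation on unlabeled tuples, each made of an
anchor, a related sample, and several negatives
\citep{oord2018,haochen2021}. The representation is then judged by a different
criterion, the risk of a linear classifier built on it. \citet{arora2019} linked
the two when the members of a positive pair are independent given their latent
class. \citet{wang2026} removed this assumption by introducing the
\textit{internal discrepancy} $\Disc(f)$. Their main theorem (``Generalization
Bound'', Section~3.2 of that paper) states that, with high probability, the
empirical minimizer $\widehat f$ obeys
$\Lsup(\widehat f)\le\Lcon(f)+\eta\,\Disc(\widehat f)+\Gen_M$ for every $f$ in the
class. The error $\Gen_M$ is governed by the \textit{empirical} Rademacher
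complexity of the representations.

The population part of this theorem takes only a few lines. The work lies in
$\Gen_M$, for which \citet{wang2026}, following \citet{arora2019}, invoke two
theorems. One is the classical Rademacher bound
\citep{bartlett2002,mohri2018}, proved by ghost-sample symmetrization and two
applications of the bounded differences inequality \citep{mcdiarmid1989}. The
other is the vector-contraction inequality of \citet{maurer2016}, proved by an
induction of its own. Other analyses sharpen the dependence on the number of
negatives \citep{ash2022,lei2023,whiteley2026}, but they too start from the
classical bound. We know of no simpler route in the literature, which leaves
\textbf{two questions}:
\begin{enumerate}
\item \textit{Can the estimation error be compared with the complexity of the
representations directly, without first symmetrizing the loss class?}
\item \textit{Can the same comparison give a high-probability bound with the
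empirical complexity, so that no separate concentration step is needed?}
\end{enumerate}
Both can be done. Contraction proofs pass through a supremum over pairs of
functions \citep{meir2003,maurer2016}, which we call the \textit{pair envelope}.
We use two further properties of it, each proved in a line: on average it
dominates the effect of an unsymmetrized centered loss, and its range is no
longer than that of the loss. As a result, the induction that ordinarily proves
contraction alone can prove the whole statistical bound.

The paper makes two contributions:
\begin{itemize}
\item We give a self-contained proof of the main theorem of \citet{wang2026},
whose statistical part consists of one lemma about a single tuple and one
induction.
\item We obtain explicit constants below those of the original proof. The same
argument gives the bound for supervised contrastive learning and a bound that is
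uniform over the class.
\end{itemize}

\section{Preliminaries}
\paragraph{Notation.}
We work in the setting of \citet{wang2026}. The class $\gF$ consists of maps
$f:\gX\to\sR^d$ with $\|f(x)\|\le R$, where $\|\cdot\|$ is the Euclidean norm. A
sample $x\sim\gD$ has a label $y$ in a finite set $\gT$. We write $\gD_\gT$ for
the law of $(x,y)$, $\rT$ for the law of $y$, and $\gD^c$ for the law of $x$ given
$y=c$. As in the classical Rademacher bound, suprema and infima over $\gF$ are
taken to be measurable. This is automatic if $\gF$ is countable or is continuously
parametrized by a separable metric space.

\paragraph{Contrastive Learning.}
A tuple $z=(x,x^+,x_1^-,\ldots,x_k^-)$ has an anchor $x\sim\gD$ with label $y$.
Given $x$, its other entries are independent. The positive $x^+$ follows an
arbitrary law $\Dpos(\cdot|x)$. Each negative is obtained by drawing a class
$c_i\sim\nu_y$ and then $x_i^-\sim\gD^{c_i}$. The unsupervised case is
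$\nu_y=\rT$, for which the negatives are i.i.d.\ from $\gD$.

Let $f(z)=(f(x),f(x^+),f(x_1^-),\ldots,f(x_k^-))\in\sR^{(k+2)d}$. The loss
$\ell(v,v^+,v_1^-,\ldots,v_k^-)$ is a function of the inner products $v^\top v^+$
and $v^\top v_i^-$, and we abbreviate $\ell_f(z)=\ell(f(z))$. For i.i.d.\ tuples
$\gS=(z_1,\ldots,z_M)$, put
\[
\Lcon(f)=\E_z\,\ell_f(z),\qquad
\Lhat(f)=\frac1M\sum_{j=1}^M\ell_f(z_j),\qquad
\widehat f\in\operatorname*{arg\,min}_{f\in\gF}\Lhat(f).
\]
The unnormalized empirical Rademacher complexity is
\[
\Rad=\E_\sigma\sup_{f\in\gF}\sum_{j=1}^M\langle\sigma_j,f(z_j)\rangle,
\]
where the $\sigma_j$ are uniform on $\{\pm1\}^{(k+2)d}$ and independent of each
other and of $\gS$.

\paragraph{Supervised Loss.}
The mean classifier $W$ of $f$ has rows $w_c=\E_{x\sim\gD^c}f(x)$. The incurred
supervised loss and its risk are
\[
h(Wf(x),y)=\E_{(c_1,\ldots,c_k)\sim\nu_y^k}\,
\ell(f(x),w_y,w_{c_1},\ldots,w_{c_k}),\qquad
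\Lsup(\gD_\gT,Wf,h)=\E\,h(Wf(x),y),
\]
with $(x,y)\sim\gD_\gT$. Writing $m(x)=\E_{x^+\sim\Dpos(\cdot|x)}f(x^+)$, the
internal discrepancy is
\[
\Disc(f)=\E_{(x,y)\sim\gD_\gT}\|m(x)-w_y\|.
\]

\paragraph{Conditions on the Loss.}
For arguments in the ball of radius $R$, we assume:
\begin{itemize}
\item[(C1)] $\ell$ is convex in each of $v^+,v_1^-,\ldots,v_k^-$ separately, and
is $\eta$-Lipschitz in $v^+$.
\item[(C2)] $\ell$ is $L$-Lipschitz in the whole vector
$(v,v^+,v_1^-,\ldots,v_k^-)$, and its values lie in an interval of length $B>0$.
\end{itemize}
These are exactly the hypotheses of \citet{wang2026}, who write
$L=\eta\zeta_1(R)$ and $B=\zeta_2(R)$. They verify them for the following two
losses, which serve here only as illustrations.

\begin{example}[InfoNCE]
For $\ell=\log\bigl(1+\sum_i e^{v^\top(v_i^--v^+)}\bigr)$, one may take $\eta=R$,
$L=\sqrt6R$, and $B=4R^2$.
\end{example}

\begin{example}[Spectral Contrastive Loss]
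For $\ell=-2v^\top v^++\frac1k\sum_i(v^\top v_i^-)^2$, one may take $\eta=2R$,
$L=2\sqrt2R(1+R^2)$, and $B=4R^2+R^4$.
\end{example}

\paragraph{Hoeffding's Lemma.}
If a random variable $\xi$ takes values in an interval of length $b$, then for
all $\lambda\in\sR$ \citep{hoeffding1963},
\begin{equation}
\label{eq:hoeffding}
\E\,e^{\lambda\xi}\le\exp\bigl(\lambda\,\E\xi+\lambda^2b^2/8\bigr).
\end{equation}
Indeed, the second derivative of $\lambda\mapsto\log\E e^{\lambda\xi}$ is the
variance of a law on that interval, so it is at most $b^2/4$.

\section{A Single Induction for Contrastive Learning}
We first state the one-tuple lemma and relate it to the usual arguments. We then
state the population bound and the generalization bound. Complete proofs are in
Appendix~\ref{app:proofs}.

\subsection{The Pair Envelope}
Suppose that one term of a sum is to be replaced inside a supremum over $\gF$.
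The other terms act as a fixed offset $A(f)$, which suggests the following
definition.

\begin{definition}[Pair Envelope]
For a bounded function $A:\gF\to\sR$ and a tuple $z$, let
\[
T_A(z)=\sup_{f,g\in\gF}\Bigl\{\frac{A(f)+A(g)}2+\ell_f(z)-\ell_g(z)\Bigr\}.
\]
\end{definition}

The envelope has a short range, and it lies between a centered loss and a block
of random signs:

\begin{lemma}
\label{lem:envelope}
Assume (C2), let $\kappa=2\sqrt3\,L$, and let $\sigma$ be uniform on
$\{\pm1\}^{(k+2)d}$. For every bounded $A:\gF\to\sR$,
\begin{itemize}
\item[(a)] $\sup A\le T_A(z)\le\sup A+B$ for every $z$;
\item[(b)] $\E_z\sup_{f}\{A(f)+\Lcon(f)-\ell_f(z)\}\le\E_z\,T_A(z)$;
\item[(c)] $T_A(z)\le\E_\sigma\sup_{f}\{A(f)+\kappa\langle\sigma,f(z)\rangle\}$
for every $z$.
\end{itemize}
\end{lemma}

\paragraph{Association with Previous Proofs.}
Each part of the lemma corresponds to a stage of the standard route.

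(i) \textit{Contraction.} Part (c) is the one-sign lemma of \citet{maurer2016},
which extends an argument of \citet{meir2003}, and we reprove it in full. Maurer
obtains the constant $\sqrt2$ from the sharp Khintchine inequality
\citep{szarek1976}. The classical fourth-moment argument gives $\sqrt3$, which is
enough here.

(ii) \textit{Symmetrization.} Part (b) takes the place of the ghost sample. The
envelope already contains the loss twice, so one copy can simply be averaged to
produce $\Lcon$. Symmetrizing one coordinate at a time is familiar from sequential
complexities \citep{rakhlin2015}, where a tangent sequence serves as the ghost
sample.

(iii) \textit{Concentration.} The bounded differences inequality cannot be applied
to $L\,\Rad$ with differences of order $B$. For instance, if $M=1$ and
$\gF=\{f,-f\}$, then $\Rad$ can range from $0$ to at least $R\sqrt{(k+2)/3}$,
whereas $L$ and $B$ do not grow with $k$ in either example above. The standard
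route therefore concentrates the complexity of the loss class and contracts
afterwards. Part (a) lets us do both in the same step.

(iv) \textit{The potential.} Our induction tracks a conditional expectation in
which future tuples are averaged out. This device comes from the method of bounded
differences \citep{mcdiarmid1989}. Related potentials occur in online learning
\citep{rakhlin2012}, and \citet{rakhlin2017} derive tail bounds from pathwise
comparisons with martingales.

What we add is the use of (a)--(c) in one potential, which we have not found
elsewhere. The standard route can be shortened by merging its applications of the
bounded differences inequality. Even then it has three arguments over the whole
sample: a symmetrization, an induction for concentration, and an induction for
contraction. The proof below has one.

\subsection{The Generalization Bound}
The population bound is due to \citet{wang2026} and builds on the Jensen argument
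of \citet[Lemma~4.3]{arora2019}. We include its proof, written with a single
conditioning, and claim no new idea for this step.

\begin{theorem}
\label{thm:population}
Under (C1), every $f\in\gF$ and its mean classifier $W$ satisfy
\[
\Lsup(\gD_\gT,Wf,h)\le\Lcon(f)+\eta\,\Disc(f).
\]
\end{theorem}

Applying Lemma~\ref{lem:envelope} once to each training tuple then gives the main
theorem of \citet{wang2026} in explicit form.

\begin{theorem}[Generalization Bound]
\label{thm:main}
Assume (C1) and (C2), let $\delta\in(0,1)$, and let $W$ be the mean classifier of
$\widehat f$. With probability at least $1-\delta$, simultaneously for all
$f\in\gF$,
\[
\Lsup(\gD_\gT,W\widehat f,h)\le\Lcon(f)+\eta\,\Disc(\widehat f)+\Gen_M,
\]
where
\[
\Gen_M=\frac{2\sqrt3\,L\,\Rad}{M}+3B\sqrt{\frac{\log(1/\delta)}{2M}}.
\]
\end{theorem}

\paragraph{Remark.}
(i) The original theorem states $\Gen_M$ up to a universal constant, and its proof
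gives $4\sqrt2\,L\,\Rad/M+6B\sqrt{\log(4/\delta)/(2M)}$. Both terms above are
smaller. The gain comes mainly from controlling only one side of the uniform
deviation, a standard economy \citep[Theorem~26.5]{shalev2014}. (ii) If the two
infima are deleted from Equation~\eqref{eq:phi}, the same proof runs with $2B$ in
place of $3B$. It shows that, with probability at least $1-\delta$, every
$f\in\gF$ and its mean classifier satisfy
\[
\Lsup(\gD_\gT,Wf,h)\le\Lhat(f)+\eta\,\Disc(f)
+\frac{2\sqrt3\,L\,\Rad}{M}+2B\sqrt{\frac{\log(1/\delta)}{2M}}.
\]

\paragraph{Extension to Supervised Contrastive Learning.}
Take $\Dpos(\cdot|x)=\gD^y$, and let $\nu_y$ be $\rT$ conditioned on the classes
other than $y$. Then $m(x)=w_y$, so $\Disc$ vanishes identically.
Theorem~\ref{thm:main} becomes the bound of \citet{wang2026} for supervised
contrastive learning, with no further argument.

\section{Conclusion}
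The internal discrepancy bound follows from a conditional Jensen inequality, a
lemma about one tuple, and one induction. The pair envelope lets that induction
replace the separate symmetrization, concentration, and contraction arguments of
the standard proof. Since the induction uses only (C2) and the independence of the
tuples, it applies equally to other bounded Lipschitz losses of vector-valued
functions.

\appendix
\section{Proofs of the Lemma and Theorems}
\label{app:proofs}
All suprema and infima are over $\gF$.

\subsection{Proof of Lemma~\ref{lem:envelope}}
\begin{proof}
(a) Take $g=f$ for the lower bound, and use $\ell_f(z)-\ell_g(z)\le B$ for the
upper bound.

(b) We have
$T_A(z)=\sup_f\{\frac12A(f)+\ell_f(z)\}+\sup_g\{\frac12A(g)-\ell_g(z)\}$. Move the
expectation inside the first supremum, and then take $f=g$:
\begin{align*}
\E_z\,T_A(z)
&\ge\sup_f\{\tfrac12A(f)+\Lcon(f)\}+\E_z\sup_g\{\tfrac12A(g)-\ell_g(z)\}\\
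&\ge\E_z\sup_g\{A(g)+\Lcon(g)-\ell_g(z)\}.
\end{align*}

(c) For a vector $u$, the sum $s=\langle\sigma,u\rangle$ has $\E s^2=\|u\|^2$ and
$\E s^4=3\|u\|^4-2\sum_iu_i^4\le3\|u\|^4$. H\"older's inequality
$\E s^2\le(\E|s|)^{2/3}(\E s^4)^{1/3}$ therefore gives $\E|s|\ge\|u\|/\sqrt3$.

Put $Y(f)=\kappa\langle\sigma,f(z)\rangle$ and fix $f,g\in\gF$. Since $\sigma$ and
$-\sigma$ have the same law,
\begin{align*}
2\,\E_\sigma\sup(A+Y)&=\E_\sigma\bigl[\sup(A+Y)+\sup(A-Y)\bigr]\\
&\ge A(f)+A(g)+\E_\sigma|Y(f)-Y(g)|\\
&\ge A(f)+A(g)+2L\|f(z)-g(z)\|\\
&\ge A(f)+A(g)+2\bigl(\ell_f(z)-\ell_g(z)\bigr).
\end{align*}
In the first inequality, for each $\sigma$ we evaluate the first supremum at
whichever of $f,g$ has the larger $Y$, and the second supremum at the other.
Taking the supremum over $f,g$ proves (c).
\end{proof}

\subsection{Proof of Theorem~\ref{thm:population}}
\begin{proof}
Given $x$ and the negative classes $c_1,\ldots,c_k$, the vectors
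$f(x^+),f(x_1^-),\ldots,f(x_k^-)$ are independent. Their means
$m(x),w_{c_1},\ldots,w_{c_k}$ lie in the ball of radius $R$. Jensen's inequality
in each of these vectors, followed by the Lipschitz condition in (C1), gives
\begin{align*}
\E[\ell_f(z)\mid x,c_1,\ldots,c_k]
&\ge\ell(f(x),m(x),w_{c_1},\ldots,w_{c_k})\\
&\ge\ell(f(x),w_y,w_{c_1},\ldots,w_{c_k})-\eta\|m(x)-w_y\|.
\end{align*}
Taking expectations proves the theorem.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
\begin{proof}
Put $X_i(f)=\Lcon(f)-\ell_f(z_i)$ and
$Y_i(f)=\kappa\langle\sigma_i,f(z_i)\rangle$, and let
\begin{equation}
\label{eq:phi}
\Phi=\sup\sum_{i=1}^MX_i+M\bigl(\inf\Lhat-\inf\Lcon\bigr).
\end{equation}
Evaluating the supremum at $\widehat f$ shows that
\begin{equation}
\label{eq:excess}
M\bigl(\Lcon(\widehat f)-\inf\Lcon\bigr)\le\Phi.
\end{equation}
Changing one tuple changes each of $\sup\sum_iX_i$ and $M\inf\Lhat$ by at most
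$B$, and hence changes $\Phi$ by at most $2B$.

Let $\E_j$ denote expectation given $z_1,\ldots,z_j$, so that all signs and all
later tuples are averaged out. We replace the $X_i$ by the $Y_i$ one at a time,
and track
\[
Z_j=\E_j\Bigl[\Phi-\sup\Bigl(\sum_{i\le j}Y_i+\sum_{i>j}X_i\Bigr)\Bigr],
\qquad 0\le j\le M.
\]
Then $Z_M=\Phi-\kappa\,\Rad$. Also $Z_0\le0$, because
$\E\inf\Lhat\le\inf\E\Lhat=\inf\Lcon$.

Fix $j\ge1$. The offset $A=\sum_{i<j}Y_i+\sum_{i>j}X_i$ is bounded and involves
neither $z_j$ nor $\sigma_j$, so Lemma~\ref{lem:envelope} applies with all other
variables held fixed. Set $\xi=\E_j[\Phi-T_A(z_j)]$. Parts (c) and (b) give,
respectively,
\[
Z_j=\E_j[\Phi-\sup(A+Y_j)]\le\xi,
\qquad
\E_{j-1}\xi\le\E_{j-1}[\Phi-\sup(A+X_j)]=Z_{j-1}.
\]
By part (a), changing $z_j$ alone changes $\Phi-T_A(z_j)$ by at most $3B$. This
remains true after averaging over the signs and the later tuples, which are
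independent of $z_1,\ldots,z_j$. Given $z_1,\ldots,z_{j-1}$, the variable $\xi$
therefore lies in an interval of length $3B$. For $\lambda>0$,
Equation~\eqref{eq:hoeffding} yields
\[
\E_{j-1}e^{\lambda Z_j}\le\E_{j-1}e^{\lambda\xi}
\le\exp\bigl(\lambda Z_{j-1}+9\lambda^2B^2/8\bigr).
\]

By induction, $\E e^{\lambda Z_M}\le\exp(9\lambda^2B^2M/8)$. For $t>0$, Markov's
inequality with $\lambda=4t/(9B^2M)$ gives
\[
\sP\bigl[\Phi>\kappa\,\Rad+t\bigr]\le\exp\Bigl(-\frac{2t^2}{9B^2M}\Bigr),
\]
and the right-hand side equals $\delta$ at $t=3B\sqrt{M\log(1/\delta)/2}$. Outside
this event, Equation~\eqref{eq:excess} gives
$\Lcon(\widehat f)\le\Lcon(f)+\Gen_M$ for all $f\in\gF$. Applying
Theorem~\ref{thm:population} to $\widehat f$ completes the proof.
\end{proof}

\end{document}
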